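# Layered k-Labelsets and the Optimal Benefit of Overlap in Cost-Sensitive Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Labelset methods solve a multi-label problem with $K$ labels by training classifiers on subsets of $k$ labels and letting them vote. For progressive random $k$-labelsets (PRAkEL), Wu and Lin bounded the training cost in terms of the mean cost $\bar E$ of the sub-problems, provided that the cost is additive, or that it is monotone and the labelsets are disjoint. We remove these restrictions by using layers of reference label vectors. When each label lies in $r$ labelsets, the majority vote costs at most $(2K/k)\bar E$ for every monotone cost, and a thresholded vote costs at most $(K/k)\bar E$ for every cost. We then replace the costs of the sub-problems by their regrets against an arbitrary classifier, and determine how much overlap helps. For submodular costs, the best approximation factor of any labelset method is $\Theta((K/k)^{1/\lceil r/2\rceil})$ for each fixed $r$, and we find the leading constant for a wide range of growing $r$. Logarithmic overlap gives factor $2+\epsilon$ for these costs and $3+\epsilon$ for F1 loss, with no additive error. In both cases it is necessary for any constant factor.

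**Keywords:** multi-label classification, cost-sensitive learning, labelset, ensemble method, learning reduction

## 1. Introduction

In multi-label classification, a classifier predicts which of $K$ labels are relevant to an instance. Applications judge such predictions by different criteria, including Hamming, F1 and subset 0/1 loss. Cost-sensitive multi-label classification (CSMLC) asks for methods that take the criterion as an input.

Random $k$-labelsets (Tsoumakas and Vlahavas, 2007) trains $M$ multi-class classifiers, each on $k$ labels, and takes a majority vote for each label. PRAkEL (Wu and Lin, 2017) makes this scheme cost-sensitive. It prices a prediction on a labelset by filling in the other labels from a *reference label vector*. Suppose each label lies in $r=kM/K$ labelsets, and let $\bar E$ be the mean training cost of the sub-problems. Wu and Lin prove two bounds on the overall training cost.

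- **(W1)** Under Hamming and ranking loss, it is at most $(2K/k)\bar E$ (their Theorem 4).
- **(W2)** If $r=1$, it is at most $(K/k)\bar E$ for every *normal* cost, meaning that correcting a label never raises the cost (their Theorem 5).

Two questions remain. First, neither bound covers overlapping labelsets with a non-additive cost, which is how the method is run under F1 loss. Second, $\bar E$ may be large even if a good classifier $g$ exists and every base classifier does as well as $g$ on its own sub-problem. We would like to know how close the ensemble can come to $g$, and how this depends on the overlap $r$.

We answer the first question in Section 4.2. Theorem 3 extends (W1) to all normal costs, and extends (W2) to all $r$ and all costs. Its sub-problems coincide with those of PRAkEL in the cases covered by (W1) and (W2).

For the second question, Sections 4.3 and 4.4 bound the cost of the majority vote by $\alpha$ times the cost of $g$, plus a multiple of the mean regret in the sub-problems. Section 5 proves lower bounds that allow any labelsets, any sub-problem costs and any rule for combining the predictions. For submodular costs, the optimal $\alpha$ has order $(K/k)^{1/\lceil r/2\rceil}$ when $r$ is fixed. When $r/\ln(2k)\to\infty$ and $K/k\ge 64r^5$, it equals

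$$\frac{2+o(1)}{1-\sqrt{1-(k/K)^{1/\lceil r/2\rceil}}}.$$

Thus the disjoint labelsets of (W2) must lose a factor of order $K/k$, three votes per label reduce this to $\sqrt{K/k}$, and $O(\log K)$ votes reduce it to nearly 2.

## 2. Problem Setup

Let $\mathcal L=\{1,\dots,K\}$, and identify label vectors with subsets of $\mathcal L$. A training set consists of examples $(\mathbf x_n,\mathbf y_n,\mathbf c_n)$ for $1\le n\le N$, where $\mathbf c_n\colon\{0,1\}^K\to\mathbb R_{\ge0}$ and $\mathbf c_n(\mathbf y_n)=0$. The training cost of a classifier $g$ is $C(g)=\frac1N\sum_n\mathbf c_n(g(\mathbf x_n))$.

Our upper bounds are proved for one example and then averaged, so we usually omit $n$. We write the cost as a function of the *error set*,

$$f(A)=\mathbf c(\mathbf y\oplus\mathbf 1_A),\qquad A\subseteq\mathcal L .$$

Then $f(\emptyset)=0$, and the cost is normal exactly when $f$ is nondecreasing. We call it *submodular* if it is normal and the marginal cost $f(A\cup\{l\})-f(A)$ is nonincreasing in $A$. For a vector $w$, let $w(A)=\sum_{l\in A}w[l]$.

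If $A$ consists of $a$ false negatives and $b$ false positives, the usual losses are

- weighted Hamming loss $w(A)$, which includes Hamming loss and ranking loss (Wu and Lin, 2017, Lemma 1);
- subset 0/1 loss $[\![A\ne\emptyset]\!]$;
- Jaccard loss $(a+b)/(|\mathbf y|+b)$;
- F1 loss $(a+b)/(2|\mathbf y|-a+b)$.

Here $0/0=0$. All four are normal, and the first three are submodular.

A *labelset method with overlap $r$* makes at most $M=rK/k$ calls to a base learner. In call $m$ it chooses a $k$-labelset $S_m$ and nonnegative costs $\mathbf c'_{m,n}$ on $\{0,1\}^{S_m}$, and it receives a base classifier $h_m$. These choices may depend on the training set and on earlier answers. The output $H$ is a function of $h_1(\mathbf x),\dots,h_M(\mathbf x)$, and this function may be fitted to the training set.

The cost of the $m$-th sub-problem and its regret against a multi-label classifier $g$ are

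$$E_m=\frac1N\sum_n\mathbf c'_{m,n}(h_m(\mathbf x_n)),\qquad R_m(g)=E_m-\frac1N\sum_n\mathbf c'_{m,n}(g(\mathbf x_n)[S_m]).$$

Their means over $m$ are $\bar E$ and $\bar R(g)$, so $\bar R(g)\le\bar E$. A method has *factor* $\alpha$ on a class of costs if, for some constant $\kappa\ge0$, every run satisfies

$$C(H)\le\alpha\,C(g)+\kappa\,\bar R(g)\quad\text{for every }g. \tag{1}$$

Bounds such as (W1) and (W2) correspond to a $g$ that makes no mistakes. Rescaling the sub-problem costs changes $\kappa$ but not $\alpha$. We write $\alpha^*(K,k,r)$ for the infimum of the factors attainable on submodular costs.

Throughout, $s=\lceil r/2\rceil$. For $\lambda\ge1$, define

$$\beta_r(\lambda)=\frac{2}{1-\sqrt{1-\lambda^{-1/s}}}=2\lambda^{1/s}\Big(1+\sqrt{1-\lambda^{-1/s}}\Big). \tag{2}$$

Equivalently, $\delta=1/\beta_r(\lambda)$ is the solution in $(0,1/2]$ of $(4\delta(1-\delta))^s=1/\lambda$. From Section 4.3 onward, we assume that $k$ divides $K$.

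## 3. Related Work

The closest work is that of Wu and Lin (2017), whose framework and telescoping argument we build on. Other reductions for general costs include Searn (Daumé et al., 2009) and the condensed filter tree (Li and Lin, 2014). Chu et al. (2019) encode a cost in label weights for online learning. These works do not analyze votes over overlapping labelsets. Laviolette et al. (2014) bound the error of multi-label majority votes through moments of a margin.

A second group of results concerns surrogate losses. Zhang et al. (2020) and Zhang (2026) give regret transfers for F1 and Jaccard loss. Their regrets are measured against the Bayes predictor, so they need not be small when the base class is misspecified. The bounds of Mao et al. (2024) and Mohri and Zhong (2026) refer to a hypothesis class, but contain minimizability gaps. Raman et al. (2024) show that a multi-label class is agnostically learnable exactly when its coordinates are, through reductions that they note are computationally inefficient.

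Several of our tools are classical. The potentials in Section 4.2 are Lovász extensions (Lovász, 1983), which Yu and Blaschko (2015) used to build surrogates. Rounding this extension at $1/2$ loses a factor of 2, as in submodular vertex cover (Iwata and Nagano, 2009). Section 4.3 uses the memoryless perturbation of Kalai and Vempala (2005). Section 4.4 combines multiplicative weights (Freund and Schapire, 1997) with a projection step in the spirit of Herbster and Warmuth (2001). The expression $4\delta(1-\delta)$ is familiar from AdaBoost, although we make no weak-learning assumption. Section 5 adapts the use of independently corrupted hypotheses from the boosting lower bound of Freund (1995).

To our knowledge, neither a bound for overlapping labelsets under general costs nor the dependence of the optimal factor on $r$ appears in the literature.

## 4. Proposed Method

We first explain why the sub-problems of PRAkEL must change when labelsets overlap. We then give the layered transformation and two refinements that compete with an arbitrary classifier.

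### 4.1. Framework

Suppose every label lies in exactly $r$ of the labelsets. For a fixed example, let $B_m\subseteq S_m$ be the error set of $h_m$, and let $e_m$ be its cost in sub-problem $m$. The vector

$$v_m=\mathbf 1_{B_1}+\dots+\mathbf 1_{B_m}$$

counts the wrong votes cast so far. However ties are broken, the error set $A$ of the majority vote satisfies

$$A\subseteq\{l: v_M[l]\ge s\}. \tag{3}$$

PRAkEL evaluates $\mathbf c$ with the labels outside $S_m$ fixed to a reference vector, and shifts the result to have minimum zero.

**Proposition 1** *With such sub-problems, no choice of reference vectors bounds the cost of the majority vote by a multiple of $\bar E$ for all normal costs, even when $k=r=3$.*

**Proof** Use one partition into triples three times. Let the cost be 1 if all labels in the first triple are wrong, and 0 otherwise. Let the three classifiers for this triple err on its three different pairs, and let all other classifiers be correct. Then every $e_m$ is zero whatever the references are, while the vote costs 1. ∎

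### 4.2. Cost Transformation

Given a potential $\Phi$ on count vectors, we assign to the prediction with error set $B\subseteq S_m$ the cost

$$\mathbf c'_m(B)=\Phi(v_{m-1}+\mathbf 1_B)-\min_{B'\subseteq S_m}\Phi(v_{m-1}+\mathbf 1_{B'}). \tag{4}$$

**Lemma 2** *We have $\sum_m e_m\ge\Phi(v_M)-\Phi(0)$, with equality if $\Phi$ is nondecreasing.*

All lemmas are proved in Appendix A. We use two potentials:

$$\varphi(v)=\sum_{j\ge1}f(\{l:v[l]\ge j\}),$$

$$\psi(v)=\sum_{j=1}^r f\big(\{l\notin\mathbf y:v[l]\ge j\}\cup\{l\in\mathbf y:v[l]\ge r+1-j\}\big).$$

Each summand is the cost of one reference label vector, which we call a *layer*. A wrong vote corrupts its label in exactly one further layer.

Let $H^{(j)}$ be the classifier that predicts a label when at least $j$ of its votes are positive.

**Theorem 3** *Let each label lie in exactly $r$ labelsets, which are otherwise arbitrary.*

*(a) For normal costs and $\Phi=\varphi$, the majority vote satisfies $C(H)\le M\bar E/s\le(2K/k)\bar E$.*

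*(b) For arbitrary costs and $\Phi=\psi$, we have $\min_{1\le j\le r}C(H^{(j)})\le(K/k)\bar E$.*

**Proof** By (3), each of the first $s$ sets in $\varphi(v_M)$ contains $A$. Normality and Lemma 2 give $sf(A)\le\varphi(v_M)=\sum_me_m$. Averaging over the examples proves (a).

The $j$-th set in $\psi(v_M)$ is exactly the error set of $H^{(j)}$. Lemma 2 therefore gives $\sum_{j=1}^rC(H^{(j)})\le M\bar E$. Since $M/r=K/k$, this proves (b). ∎

For weighted Hamming loss, both potentials equal $\sum_lw[l]v[l]$, and (4) is the sub-problem cost of PRAkEL. So (a) contains (W1), and (b) halves its constant by tuning one threshold. For $r=1$ there is a single layer, consisting of the predictions made so far. So (b) contains (W2) and removes its normality assumption. Here we read the reference vector in (W2) as holding unvisited labels at their true values, which the induction of Wu and Lin requires.

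These bounds do not come from inflating the sub-problem costs. If the costs are normal and all base classifiers are restrictions of one classifier $g$, then Lemma 2 gives $(K/k)\bar E=C(g)$ for either potential. In particular, (b) is tight. The first inequality of (a) is tight under Hamming loss when $r$ is odd and every label receives $0$ or $s$ wrong votes.

### 4.3. Perturbing the Reference Label Vectors

To compete with a classifier $g$, we must keep the sub-problem costs of $g$ small even when the base classifiers disagree with it. A random shift of the layers achieves this.

Fix a partition of $\mathcal L$ into $k$-labelsets, and make $r$ passes through it. Let $p=(2K/k)^{-1/s}$. Draw independent nonnegative integers $\xi_S$, one for each labelset, with $\Pr(\xi_S\ge j)=p^j$, and let $\xi$ be the vector equal to $\xi_S$ on $S$. We apply (4) with

$$\Phi(v)=\mathbb E\,\varphi(v+\xi).$$

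Write $\Delta_B(v)=\varphi(v+\mathbf 1_B)-\varphi(v)$.

**Lemma 4** *For a submodular cost, $\Delta_B(v)$ is nonincreasing in the coordinates of $v$ outside $B$. It is unchanged by adding $\mathbf 1_{\mathcal L}$ to $v$, and it lies in $[0,f(B)]$.*

**Theorem 5** *For submodular costs, the majority vote satisfies, for every $g$,*

$$C(H)\le 2r\,(2K/k)^{1/s}\,C(g)+2M\bar R(g).$$

**Proof** By Lemma 2, $\sum_me_m=\mathbb E[\varphi(v_M+\xi)-\varphi(\xi)]$, and every layer contributes a nonnegative amount to this difference. With probability at least $1-(K/k)p^s=1/2$, all $\xi_S$ are below $s$. On that event, layer $s$ contributes at least $f(A)$ by (3). Hence

$$f(A)\le2\sum_me_m. \tag{5}$$

Let $A^*$ be the error set of $g$. Fix a pass, and let $v$ be the count vector at its start. For a labelset $S$, put $B=A^*\cap S$, and let $A^*_{<S}$ be the part of $A^*$ in the labelsets preceding $S$.

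Earlier votes in this pass raise only coordinates outside $S$. By Lemma 4, the cost of $g$ in the sub-problem for $S$ is thus at most $\mathbb E\Delta_B(v+\xi)$. Conditioned on $\xi_S\ge1$, an event of probability $p$, the vector $\xi+\mathbf 1_{S^c}$ has the unconditional law of $\xi+\mathbf 1_{\mathcal L}$. Using Lemma 4 again,

$$p\,\mathbb E\Delta_B(v+\xi)\le\mathbb E\Delta_B(v+\xi+\mathbf 1_{S^c})\le\mathbb E\Delta_B(v+\xi+\mathbf 1_{A^*_{<S}}).$$

Summed over $S$, the right side telescopes to $\mathbb E\Delta_{A^*}(v+\xi)\le f(A^*)$. So $g$ pays at most $rf(A^*)/p$ over all passes. Averaging gives $M\bar E\le M\bar R(g)+rC(g)/p$, and (5) completes the proof. ∎

### 4.4. Weighting of Labels

Theorem 5 has the optimal order for each fixed $r$. To obtain the optimal constant for growing $r$, and to cover costs that are not submodular, we replace the layers by adaptively chosen affine lower bounds on $f$.

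For a normal cost, let $D_l=\max_A\,[f(A\cup\{l\})-f(A)]$. We say that the cost has *spread* at most $\Lambda\ge1$ if $D_l\le\Lambda f(\{l\})$ for all $l$. For $0<\delta\le1/2$, define

$$f_\delta(A)=\min\{\mathbb Ef(B): B\text{ is a random set with }\Pr(l\in B)\ge\delta\text{ for all }l\in A\}.$$

The cost is *$(\alpha,\delta)$-stable* if $f(A)\le\alpha f_\delta(A)$ for all $A$. Every normal cost that penalizes each single error has finite $\Lambda$ and $\alpha$.

**Lemma 6** *Submodular costs, including Jaccard loss, have spread at most 1 and are $(1/\delta,\delta)$-stable. F1 loss has spread at most 4 and is $(2/\delta-1,\delta)$-stable.*

Let $f^*(w)=\max_B\,[w(B)-f(B)]$. This function is convex and nonnegative, and its subgradients lie in $[0,1]^K$.

**Lemma 7** *For every $A$, there is a vector $u$ supported on $A$ such that $0\le u[l]\le D_l$ for all $l$ and $\delta u(A)-f^*(u)\ge f_\delta(A)$.*

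The method makes $r$ passes. Each pass uses an arbitrary partition of $\mathcal L$ into $k$-labelsets, for instance a fresh random one. Fix $\epsilon\in(0,1)$, and set

$$\delta=1/\beta_r(\Lambda K/\epsilon)<1/2,\qquad\theta=(1-\delta)/\delta>1.$$

A label with $f(\{l\})=0$ has $D_l=0$ and does not affect the cost. We give it weight zero and omit it below.

**Algorithm 1.** For each example, initialize $a_1[l]=\epsilon f(\{l\})/K$. For $t=1,\dots,r$:

1. For each example, compute
$$w_t=\arg\min_{w>0}\ \sum_l\big(w[l]-a_t[l]\ln w[l]\big)+(\theta-1)f^*(w). \tag{6}$$
2. Train one base classifier for each labelset of the pass, with cost $w_t(B)$ for error set $B$.
3. For each example, let $W_t$ be the set of labels predicted wrongly in this pass. Set $a_{t+1}[l]=\theta w_t[l]$ for $l\in W_t$, and $a_{t+1}[l]=w_t[l]$ otherwise.

Return the majority vote $H$.

The objective in (6) is strictly convex, and it diverges at the boundary of the positive orthant and at infinity. Hence $w_t$ is well defined.

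**Theorem 8** *Suppose every training cost is normal, has spread at most $\Lambda$, and is $(\alpha,\delta)$-stable. Then Algorithm 1 satisfies, for every $g$,*

$$C(H)\le\frac{\alpha}{1-\epsilon}\Big(C(g)+\frac Kk\bar R(g)\Big).$$

**Proof** Fix an example, and let $A$ and $A^*$ be the error sets of $H$ and $g$. Take $u$ from Lemma 7 for $A$, and put $w^*=(1-\epsilon)u+a_1$.

By normality, $\sum_{l\in B}f(\{l\})/K\le f(B)$ for every $B$, so $f^*(a_1/\epsilon)=f^*(a_1)=0$. Since $w^*$ is a convex combination of $u$ and $a_1/\epsilon$,

$$f^*(w^*)\le(1-\epsilon)f^*(u),\qquad w^*[l]\le D_l. \tag{7}$$

Let $\rho_t[l]=a_t[l]/w_t[l]-1$. The optimality condition of (6) says that $\rho_t$ is a subgradient of $(\theta-1)f^*$ at $w_t$. In particular, $\rho_t\ge0$. Moreover, $a_1$ minimizes both terms of (6) when $t=1$, so $\rho_1=0$. We also have

$$\langle\rho_t,w_t\rangle=a_t(\mathcal L)-w_t(\mathcal L),\qquad(\theta-1)w_t(W_t)=a_{t+1}(\mathcal L)-w_t(\mathcal L).$$

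The subgradient inequality at $w^*$ therefore gives

$$(\theta-1)\big[w_t(W_t)-f^*(w_t)+f^*(w^*)\big]\ge a_{t+1}(\mathcal L)-a_t(\mathcal L)+\langle\rho_t,w^*\rangle .$$

Summing over $t$,

$$(\theta-1)\sum_{t=1}^r\big[w_t(W_t)-f^*(w_t)+f^*(w^*)\big]\ge\sum_lZ_l, \tag{8}$$

where $Z_l=a_{r+1}[l]-a_1[l]+w^*[l]\sum_{t=2}^r\rho_t[l]$.

We bound each $Z_l$, omitting the index $l$. Define

$$b=\min(a_{r+1},D),\qquad\rho_{r+1}=a_{r+1}/b-1,\qquad X=\sum_{t=2}^{r+1}\rho_t.$$

If the label receives $v$ wrong votes, the update rule gives

$$\prod_{t=2}^{r+1}(1+\rho_t)=\theta^{v}a_1/b. \tag{9}$$

Hence $b\ge a_1e^{-X}\ge a_1(1-X)$. By (7), $a_{r+1}=b+D\rho_{r+1}\ge b+w^*\rho_{r+1}$. It follows that

$$Z\ge b-a_1+w^*X\ge(1-\epsilon)uX .$$

In particular, $Z\ge0$ for every label.

For a label in $A$, we have $v\ge s$ and $a_1/b\ge\epsilon/(\Lambda K)=(4\delta(1-\delta))^s$. The product in (9) is then at least $(2-2\delta)^{2s}$. It has $r\le2s$ factors, so by the AM–GM inequality it is at most $(1+X/(2s))^{2s}$. Thus

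$$X\ge2s(1-2\delta)\ge r\delta(\theta-1).$$

Substituting into (8), and using (7) and Lemma 7,

$$\sum_{t=1}^r\big[w_t(W_t)-f^*(w_t)\big]\ge(1-\epsilon)r\big[\delta u(A)-f^*(u)\big]\ge\frac{(1-\epsilon)r}{\alpha}f(A).$$

Finally, $-f^*(w_t)\le f(A^*)-w_t(A^*)$ by the definition of $f^*$. Therefore

$$\frac{1-\epsilon}{\alpha}f(A)\le f(A^*)+\frac1r\sum_{t=1}^r\big[w_t(W_t)-w_t(A^*)\big].$$

The last sum averages over the examples to $M\bar R(g)$, and $M/r=K/k$. ∎

**Corollary 9** *Algorithm 1 has factor $\beta_r(K/\epsilon)/(1-\epsilon)$ for submodular costs, and factor $(2\beta_r(4K/\epsilon)-1)/(1-\epsilon)$ for F1 loss. For $0<\eta<1$, overlap $r=O(\eta^{-2}\log(2K/\eta))$ suffices for factors $2+\eta$ and $3+\eta$, respectively.*

**Proof** Combine Theorem 8 with Lemma 6. By (2), $\beta_r(\lambda)=2+O(\sqrt{(\ln\lambda)/r})$ when $r\ge\ln\lambda$. Take $\epsilon=\eta/10$. ∎

### 4.5. Analysis of Time Complexity

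All three transformations make $rK/k$ calls on problems with $2^k$ classes, as PRAkEL does. Prediction consists of counting votes. In Section 4.2, a prediction changes at most $k$ layers, so each sub-problem needs $O(k2^k)$ cost evaluations per example. Section 4.3 requires an expectation over $\xi$, and we do not claim that it can be evaluated exactly in polynomial time.

In Algorithm 1, the sub-problems of one pass can be trained in parallel, so there are $r$ sequential stages instead of $M$. Each pass solves one convex program in $K$ variables per example, and our analysis assumes exact solutions. For F1 and Jaccard loss, $f^*$ can be evaluated in $O(K^2)$ time by sorting the weights and enumerating the two error counts. For subset 0/1 loss, the update is simply $w_t=a_t/\max\{1,a_t(\mathcal L)\}$.

## 5. Lower Bounds

### 5.1. Setup

We construct a classifier $g$ whose mistakes are concentrated on a few examples. The base learner returns classifiers that look like $g$ on each labelset, but err on independently chosen examples.

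**Lemma 10** *Let $L$ be a loss and $(\mathbf y,T)$ a random pair of label sets. Given this pair, let $\mathbf z,\mathbf z_1,\dots,\mathbf z_M$ be i.i.d. label vectors. Fix a labelset method, and suppose that*

$$\mathbb E\,L\big(\mathbf y,F(\mathbf z_1[S_1],\dots,\mathbf z_M[S_M])\big)\ge\ell$$

*for all fixed labelsets $S_m$ and combining functions $F$ that it may use. Then for every $\eta>0$ there are a training set, a classifier $g$ and answers of the base learner such that*

$$R_m(g)\le0\ \text{ for all }m,\qquad|C(g)-\mathbb EL(\mathbf y,\mathbf z)|\le\eta,\qquad C(H)\ge\ell-\eta .$$

Fix the labelsets $S_1,\dots,S_M$ and an integer $d\ge1$. Call a label *light* if it lies in at most $d$ of them, counted with multiplicity. A label of $T$ is *isolated* if it is light and shares no labelset with another label of $T$.

**Lemma 11** *Let $T$ contain each label independently with probability $\pi=\epsilon/(dk)$, where $0<\epsilon<1$. Let $\mu>0$ be the expected number of light labels in $T$. With probability at least $1-4\epsilon-4/\mu$, there are at least $\mu/4$ isolated labels.*

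### 5.2. Results and Discussion

**Theorem 12** *Let $0<\epsilon<1/6$ and $\lambda=\epsilon^2K/(64kr^3)\ge1$. Under subset 0/1 loss, no labelset method with overlap $r$ has a factor below $(1-6\epsilon)\beta_r(\lambda)$.*

**Proof** Put $\delta=1/\beta_r(\lambda)$ and $d=r$. Let $\mathbf y$ be uniform on $\{0,1\}^K$, and draw $T$ independently as in Lemma 11. Let $\mathbf z=\mathbf y\oplus\mathbf 1_T$ with probability $\delta$, and $\mathbf z=\mathbf y$ otherwise. Then $0<\mathbb EL(\mathbf y,\mathbf z)\le\delta$.

Fix any $M$ labelsets. Their sizes sum to $rK$, so at least $K/(r+1)$ labels are light. Hence $\mu\ge\epsilon K/(2kr^2)$.

Condition on $T$. An isolated label is a uniform bit observed at most $r\le2s$ times, with each observation flipped independently with probability $\delta$. These flips affect no other label. So each isolated bit, together with its observations, is independent of all the other bits and observations.

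Even with $2s$ observations, a tie forces error probability $1/2$. Every guess of an isolated bit is therefore wrong with probability at least

$$q=\frac12\binom{2s}{s}(\delta(1-\delta))^s\ge\frac{1}{4\sqrt s\,\lambda},$$

where we used $\binom{2s}{s}\ge4^s/(2\sqrt s)$. Thus $\mu q\ge\epsilon K/(8kr^3\lambda)=8/\epsilon$. By independence and Lemma 11, any combining function recovers $\mathbf y$ with probability at most

$$4\epsilon+\frac4\mu+e^{-\mu q/4}\le4\epsilon+\frac8{\mu q}\le5\epsilon .$$

Apply Lemma 10 with $\ell=1-5\epsilon$ and a sufficiently small $\eta$. This gives a run with $\bar R(g)\le0$, $C(g)>0$ and $C(H)\ge(1-6\epsilon)C(g)/\delta$. ∎

The upper and lower bounds now determine the optimal factor.

**Theorem 13** *For submodular costs, the following hold.*

*(a) For fixed $r$ and $K/k\to\infty$, we have $\alpha^*(K,k,r)=\Theta\big((K/k)^{1/\lceil r/2\rceil}\big)$, with constants depending only on $r$.*

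*(b) If $r/\ln(2k)\to\infty$ and $K/k\ge64r^5$, then $\alpha^*(K,k,r)=(1+o(1))\,\beta_r(K/k)$.*

*(c) For fixed $k$ and $\alpha>2$, the least overlap that permits factor $\alpha$ is, as $K\to\infty$,*

$$\frac{(2+o(1))\ln K}{\ln\big(\alpha^2/(4\alpha-4)\big)}.$$

**Proof** Part (a) follows from Theorem 5 and from Theorem 12 with $\epsilon=1/12$, since $\beta_r(\lambda)\ge2\lambda^{1/s}$.

For (b), the inequality $\sqrt{1-ab}\le\sqrt{1-a}+\sqrt{1-b}$ on $[0,1]^2$ and (2) give $\beta_r(\lambda\lambda')\le\beta_r(\lambda)\beta_r(\lambda')/2$. Taking $\epsilon=1/r$ in Corollary 9 and Theorem 12 yields

$$\frac{2(1-6/r)}{\beta_r(64r^5)}\le\frac{\alpha^*(K,k,r)}{\beta_r(K/k)}\le\frac{\beta_r(kr)}{2(1-1/r)}.$$

Both outer expressions tend to 1.

For (c), take $r=\lceil c\ln K\rceil$ with $c>0$ fixed. By (b), $\alpha^*$ tends to $2/(1-\sqrt{1-e^{-2/c}})$. This limit is strictly decreasing in $c$, and it equals $\alpha$ when $e^{2/c}=\alpha^2/(4\alpha-4)$. The claim follows because $\alpha^*$ is nonincreasing in $r$. ∎

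The gain comes from combining the votes. If a method runs several disjoint ensembles and keeps the best one, its combining function reads each label only once. Lemma 10 and the construction for $r=1$ then still force a factor of order $K/k$.

F1 loss also needs logarithmic overlap.

**Theorem 14** *Let $\lambda=K/(4096kr)\ge1$. Under F1 loss, no labelset method with overlap $r$ has a factor below $\lambda^{1/(2r)}/100$. Hence a constant factor requires $r=\Omega(\log(K/k))$.*

**Proof** Draw $T$ as in Lemma 11 with $d=2r$ and $\epsilon=1/32$. Let $\mathbf y$ be a uniformly chosen singleton in $T$, or empty if $T$ is empty. Let $\mathbf z=T$ with probability $\delta=\lambda^{-1/(2r)}$, and $\mathbf z=\mathbf y$ otherwise. Again $0<\mathbb EL(\mathbf y,\mathbf z)\le\delta$.

For any fixed labelsets, at least $K/2$ labels are light, so $\mu\ge\pi K/2=32\lambda$. Let $I$ be the number of isolated labels. By Lemma 11 and Markov's inequality, with probability at least $1/2$ we have both $I\ge\pi K/8=8\lambda$ and $|T|\le4\pi K$. Given such a $T$, the true label is isolated with probability at least $1/32$.

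Condition on this $T$ and on the true label being isolated. Supply extra independent observations so that each isolated label has exactly $2r$, which can only help the prediction. The true label receives only positive votes. Each other isolated label does so independently with probability $\delta^{2r}=1/\lambda$, and the votes on the remaining labels carry no information.

The posterior is therefore uniform on the $U=1+\mathrm{Bin}(I-1,1/\lambda)$ isolated labels with only positive votes. Any prediction has posterior expected F1 score at most $2/U$, and

$$\mathbb E[2/U]=\frac{2\lambda}{I}\big(1-(1-1/\lambda)^I\big)\le\frac14 .$$

The unconditional expected loss is thus at least $\frac12\cdot\frac1{32}\cdot\frac34>\frac1{100}$. Lemma 10 completes the proof. ∎

## 6. Conclusion

Layered reference label vectors extend the training-cost bounds of Wu and Lin to overlapping labelsets and general costs, with the same constants. For submodular costs and F1 loss, a majority vote can also compete with any classifier that the base learners match on their sub-problems. For submodular costs, we determined the optimal dependence of the approximation factor on the overlap.

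For F1 loss, the exact exponent at fixed overlap and the best limiting constant remain open. Our results concern training cost, and we have not evaluated the new transformations experimentally.

## Appendix A. Proofs

**Proof of Lemma 2** The set $B'=\emptyset$ is allowed in (4), so $e_m\ge\Phi(v_m)-\Phi(v_{m-1})$. It attains the minimum when $\Phi$ is nondecreasing. Summing over $m$ proves both claims. ∎

**Proof of Lemma 4** Let $V_j=\{l:v[l]\ge j\}$ and $B^{(j)}=\{l\in B:v[l]=j-1\}$. Then

$$\Delta_B(v)=\sum_{j\ge1}\big[f(V_j\cup B^{(j)})-f(V_j)\big]\ge0.$$

Raising a coordinate outside $B$ enlarges the sets $V_j$ and leaves each $B^{(j)}$ unchanged. By submodularity, no term increases. The invariance follows from $\varphi(v+\mathbf 1_{\mathcal L})=\varphi(v)+f(\mathcal L)$. Finally, submodularity bounds the $j$-th term by $f(B\cap V_{j-1})-f(B\cap V_j)$, and these differences sum to $f(B)$. ∎

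**Proof of Lemma 6** If $f$ is submodular, then $D_l=f(\{l\})$. Order the labels of $A$, let $w[l]$ be the marginal cost of $l\in A$ given its predecessors, and put $w=0$ outside $A$. Then $w\ge0$ and $w(A)=f(A)$. Submodularity and normality give $w(B)\le f(B\cap A)\le f(B)$ for all $B$. Every random set admissible in the definition of $f_\delta(A)$ therefore satisfies $\mathbb Ef(B)\ge\mathbb Ew(B)\ge\delta f(A)$.

Let $J$ be Jaccard loss and $\nu=|\mathbf y|$. If $\nu=0$, then $J$ is subset 0/1 loss. Otherwise, the marginal costs of a false negative and a false positive are

$$\frac1{\nu+b}\qquad\text{and}\qquad\frac{\nu-a}{(\nu+b)(\nu+b+1)}.$$

Both are nonnegative and nonincreasing in $a$ and $b$, so $J$ is submodular.

F1 loss equals $\chi(J)$, where $\chi(t)=t/(2-t)$. On $[0,1]$ this function is increasing and convex, with $\chi'\le2$ and $\chi(t)\ge t/2$. Hence $D_l\le2J(\{l\})\le4\chi(J(\{l\}))$. For an admissible $B$, Jensen's inequality gives $\mathbb E\chi(J(B))\ge\chi(\delta J(A))$. Stability follows because, for $0<t\le1$,

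$$\frac{\chi(t)}{\chi(\delta t)}=\frac{2-\delta t}{\delta(2-t)}\le\frac2\delta-1 .\qquad∎$$

**Proof of Lemma 7** The definition of $f_\delta(A)$ is a feasible, bounded linear program in the law of $B$. By duality, its value is the maximum of $\delta u(A)-f^*(u)$ over $u\ge0$ supported on $A$. Take a maximizer $u$.

As long as $u[l]\ge D_l$, the maximum defining $f^*(u)$ is attained by a set containing $l$. So if $u[l]>D_l$, lowering $u[l]$ to $D_l$ lowers $f^*(u)$ by $u[l]-D_l$. It lowers $\delta u(A)$ by only $\delta(u[l]-D_l)$, which contradicts maximality. Hence $u[l]\le D_l$ for all $l$. ∎

**Proof of Lemma 10** Fix the random seed of the method, if it has one. Take $N$ distinct instances, and draw $(\mathbf y_n,T_n)$ independently for each. Define $g$ and classifiers $g_{m,i}$, for $m\le M$ and $i\le2M$, by drawing all their values at $\mathbf x_n$ independently from the law of $\mathbf z$ given $(\mathbf y_n,T_n)$. The base learner answers call $m$ with the cheapest restriction to $S_m$ among $g_{m,1},\dots,g_{m,2M}$.

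Condition on all $(\mathbf y_n,T_n)$ and all $g_{m',i}$ with $m'<m$. This determines call $m$, while $g,g_{m,1},\dots,g_{m,2M}$ remain i.i.d. So $g$ is strictly cheaper than all the others with probability at most $1/(2M+1)$. By a union bound, all regrets are nonpositive with probability greater than $1/2$.

The output is determined by the labelsets, the selected indices $i$ and the combining function. The number of such choices is finite and independent of $N$. For each fixed choice, the training cost is an average of $N$ bounded i.i.d. variables with mean at least $\ell$. By the law of large numbers, for large $N$ the following hold together with probability greater than $1/2$: all these averages are at least $\ell-\eta$, and $|C(g)-\mathbb EL(\mathbf y,\mathbf z)|\le\eta$. Some outcome therefore satisfies all three conclusions. ∎
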